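\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\setlist[enumerate]{label=(\alph*)}

\title{$\kappa^4/k$ instead of $\kappa^2/k$: The Price of Non-Smoothness in Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-linear two-time-scale stochastic approximation (SA) with contractive Lipschitz maps is known to reach the $\mathcal O(1/k)$ mean square rate of the linear theory without any smoothness. We show that no algorithm can reach the \emph{constant} of the linear theory. Suppose that the joint system is bi-Lipschitz with condition number $\kappa$, that the contraction factors are at most $1-1/\kappa$, and that the noise is additive Gaussian with total variance $\sigma^2$. If the Jacobian is Lipschitz, the Cram\'er--Rao value $\kappa^2\sigma^2/k$ is asymptotically attainable. Without smoothness, we prove that the minimax error is $\kappa^4\sigma^2/k$, up to factors logarithmic in $\kappa$. With $N$ time-scales the smooth constant remains $\kappa^2$, while the exact exponent in the non-smooth case is $2N$. The loss is not transient: every method suffers it at arbitrarily large $k$ on one fixed finite-dimensional problem. The key step is a norm-preserving twist, which locks each slow coordinate until a faster one has been estimated and changes the conditioning only logarithmically.
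\end{abstract}

\section{Introduction}
Stochastic approximation (SA) solves fixed point equations from noisy evaluations \cite{RM}. Its two-time-scale form \cite{Borkar}, used throughout reinforcement learning and optimization, is
\begin{equation}\label{iter}
\begin{aligned}
x_{k+1}&=x_k+\alpha_k(f(x_k,y_k)-x_k+Z_{k+1}),\\
y_{k+1}&=y_k+\beta_k(g(x_k,y_k)-y_k+Z'_{k+1}),
\end{aligned}
\end{equation}
where $Z,Z'$ are noise. One assumes that $f(\cdot,y)$ is a contraction, with fixed point $x^*(y)$, and that $y\mapsto g(x^*(y),y)$ is a contraction.

For linear and locally linear maps the achievable error is well understood \cite{PJ,KT,MP}. Let $A$ be the Jacobian of the joint residual $(x-f,\,y-g)$ at the solution, and let $\Sigma$ be the noise covariance. The efficient asymptotic covariance is $A^{-1}\Sigma A^{-T}$. Thus only the conditioning of the joint system matters, and having two time-scales costs nothing.

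Chandak \cite{Chandak} proved that \eqref{iter} has mean square error $\mathcal O(1/k)$ when the maps are merely Lipschitz, with a much larger constant. It is natural to hope that a sharper analysis or a better algorithm would recover the linear constant, at least when every Jacobian at every point is well conditioned. We show that this is impossible, and we determine what is possible.

\subsection{Main Contributions}
We allow any number $N$ of time-scales, and assume that the joint residual has global condition number at most $\kappa$.
\begin{enumerate}[label=\arabic*.]
\item \textbf{A lower bound for all algorithms.} Up to logarithms, the error of the slowest variable is at least $\kappa^{2N}\sigma^2/k$ (Theorem \ref{thm:lower}). For two time-scales this is $\kappa^4\sigma^2/k$. The noise is i.i.d.\ Gaussian, the dimension does not depend on $k$, and the bound also holds for the $\limsup$ on a single problem.
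\item \textbf{The exponent is exact, and the loss is due to non-smoothness.} A multilevel scheme attains $\kappa^{2N}\sigma^2/k$ up to logarithms (Theorem \ref{thm:upper}). On the smooth problems of the same class, with the same observations, the constant is at most $\kappa^2\sigma^2$ for every $N$ (Theorem \ref{thm:smooth}).
\end{enumerate}
The lower bound is the main result. The two upper bounds adapt known techniques.

\subsection{Outline and Notation}
Section \ref{sec:form} defines the problem class and Section \ref{sec:main} states the theorems. Section \ref{sec:outline} builds the hard problems and reduces the theorems to lemmas. Section \ref{sec:conc} lists open questions, and the appendices contain all proofs.

Norms are Euclidean, or operator norms for matrices. We write $t_+=\max\{t,0\}$ and $\clip(t)=\min\{t_+,1\}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

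\subsection{Related Works}
\textbf{Linear and locally linear maps:} Asymptotic covariances and the efficiency of averaging are established in \cite{PJ,KT,MP}. Finite-time bounds appear in \cite{Haque} for linear maps, with the exact leading term, and in \cite{Han} under local linearity.

\textbf{Lipschitz maps:} The rate $\mathcal O(k^{-2/3})$ of \cite{Doan} was improved to $\mathcal O(1/k)$ in \cite{Shen} for smooth $x^*(\cdot)$, and in \cite{Chandak} without smoothness. For many coupled sequences, \cite{Huang,Zeng} obtain the rate $1/k$ up to logarithms. Our Assumption \ref{as:contr} is the fixed point form of the nested strong monotonicity in \cite{Zeng}. The survey \cite{CM} lists a sharp multi-time-scale theory as an open direction.

\textbf{Lower bounds:} In \cite{Han,SA}, non-smoothness is shown to slow down the particular recursion \eqref{iter} when the stepsizes are separated. As \cite{SA} stresses, that obstruction is not information-theoretic. Our proof uses the method of hiding a chain by a random rotation \cite{NY,CDHS,Arj}. Its information recursion is in the spirit of \cite{SER}, and the gate \eqref{key} is modelled on the smoothed tail indicators of \cite{Arj}. The cyclic shift is the classical example on which Krylov methods stagnate \cite{Brown}, and its factorization into plane rotations is standard \cite{Gragg}.

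\section{Problem Formulation}\label{sec:form}
The unknown is $x=(x^1,\dots,x^N)\in\RR^d$, where block $1$ is the fastest and block $N$ the slowest. We seek the fixed point $x^*$ of $f=(f^1,\dots,f^N)$, that is, the zero of the residual $F(x)=x-f(x)$. Superscripts such as $\le j$ and $>j$ select groups of blocks. Fix $\kappa\ge2$.

The first assumption is read recursively in $j$. Let $X^j(x^{>j})$ denote the solution of $F^{\le j}(\cdot,x^{>j})=0$, with $X^0$ empty.

\begin{assumption}\label{as:contr}
For each $j\le N$ and each $x^{>j}$, the reduced map $h^j(x^{\ge j})=f^j(X^{j-1}(x^{\ge j}),x^{\ge j})$ is a $(1-1/\kappa)$-contraction in $x^j$.
\end{assumption}
Banach's theorem then gives existence and uniqueness of each $X^j$, and $x^*=X^N$. For $N=2$ these are the two contraction assumptions of \cite{Chandak}. We next normalize the Lipschitz constants.

\begin{assumption}\label{as:lip}
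The maps $F,X^1,\dots,X^{N-1}$ are $1$-Lipschitz.
\end{assumption}
The third assumption says that the whole system, and each faster subsystem, is well conditioned everywhere.

\begin{assumption}\label{as:cond}
For each $j\le N$, we have $\|F^{\le j}(x)-F^{\le j}(\tilde x)\|\ge\|x-\tilde x\|/\kappa$ whenever $x^{>j}=\tilde x^{>j}$.
\end{assumption}
We call $F$ \emph{$\kappa$-regular} if Assumptions \ref{as:contr}--\ref{as:cond} hold. Let $\mathcal P(N,\kappa)$ be the class of $\kappa$-regular maps with $\|x^*\|\le1$. Regularity is preserved by translations, by the dilations $\delta F(\cdot/\delta)$, and by orthogonal changes of coordinates within blocks.

\begin{remark}
Without Assumption \ref{as:cond}, a large constant has a trivial cause. The linear cascade $F^j=x^j/\kappa-x^{j-1}/2$ amplifies perturbations by $\kappa^N/2^{N-1}$. Assumption \ref{as:cond} excludes this: a point with residual $\epsilon$ is within $\kappa\epsilon$ of $x^*$, and every Jacobian $A$ has $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$.
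\end{remark}

\begin{assumption}\label{as:noise}
A query at $x$ returns $f(x)+Z$, where $Z\sim\mathcal N(0,\sigma^2I/d)$ is independent of the past and $\sigma>0$.
\end{assumption}
This is a special case of the martingale noise in \cite{Chandak}. An \emph{algorithm with budget $k$} makes adaptive, possibly randomized queries, at most $k$ in expectation on each problem of the class, and returns an estimate $\hat x_k$. It may know $N$, $\kappa$, $\sigma$ and the dimensions. This covers \eqref{iter} with any stepsizes, averaging or bias correction, and also nested loops and Newton-type methods.

\section{Main Results}\label{sec:main}
Assumption \ref{as:noise} is in force throughout.

\subsection{Lipschitz Maps}
\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $\kappa\ge C(N\log\kappa)^2$, and put
\[
\mathcal L=\left(\frac{c\,\kappa}{(N\log\kappa)^2}\right)^{2N}.
\]
There are block dimensions, depending only on $N$ and $\kappa$, such that the following hold for every sequence of algorithms with budgets $k=1,2,\dots$
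\begin{enumerate}
\item For each $k\ge k_0(N,\kappa,\sigma)$, some $F\in\mathcal P(N,\kappa)$ has $\EE\|\hat x_k^N-x^{*N}\|^2\ge\mathcal L\sigma^2/k$.
\item A single $F\in\mathcal P(N,\kappa)$ has $\limsup_{k\to\infty}k\,\EE\|\hat x_k^N-x^{*N}\|^2\ge\mathcal L\sigma^2$.
\end{enumerate}
\end{theorem}
The next theorem shows that the exponent $2N$ cannot be increased.

\begin{theorem}\label{thm:upper}
For all $N\ge1$, all dimensions and all $k\ge k_0(N,\kappa,\sigma)$, there is an algorithm with budget $k$ such that, on every $F\in\mathcal P(N,\kappa)$,
\[
\EE\|\hat x_k-x^*\|^2\le(C\kappa\log\kappa)^{2N}\,\frac{\sigma^2}{k}.
\]
\end{theorem}

\subsection{Smooth Maps}
\begin{theorem}\label{thm:smooth}
Fix $N$, the dimensions and $S<\infty$. Let $\mathcal P_S$ consist of the maps in $\mathcal P(N,\kappa)$ with an $S$-Lipschitz Jacobian. There are algorithms with budget $k$ such that
\[
\limsup_{k\to\infty}\ \sup_{F\in\mathcal P_S}\ k\,\EE\|\hat x_k-x^*\|^2\le\kappa^2\sigma^2.
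\]
\end{theorem}
The right side is the Cram\'er--Rao value of the family $F(x)=(x-x^*)/\kappa$. Hence non-smoothness costs no power of $\kappa$ with one time-scale, and costs $\kappa^2$, up to logarithms, for each further time-scale. The proof of Theorem \ref{thm:upper} does not use Assumption \ref{as:cond}. So good conditioning, which determines the smooth constant, does not lower the exponent at all for Lipschitz maps.

\begin{remark}
Remark 2 of \cite{Chandak} discusses whether \eqref{iter} can be treated as one strongly monotone iteration in the stacked variable. The difficulty noted there is that $g$ is known to contract only along $x=x^*(y)$. Our construction exploits exactly this freedom, and Theorem \ref{thm:lower} shows that it has a statistical cost.
\end{remark}

\section{Proof Outline}\label{sec:outline}
The lemmas below are proved in Appendix \ref{app:lemmas}, and the theorems in Appendix \ref{app:thms}.

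\subsection{Lower Bound}
We begin with a short path from the identity to a shift, along which supports grow by only one coordinate. Let $M\ge2$ be a power of two, let $\ell=2\log_2M$, and let $E_i=\operatorname{span}(e_1,\dots,e_i)\subset\RR^M$.

\begin{lemma}\label{lem:path}
There is an $\ell$-Lipschitz path of orthogonal matrices $U(\theta)$, $\theta\in[0,1]$, with $U(0)=I$, such that $U(\theta)E_i\subset E_{i+1}$ and $U(1)e_i=e_{i+1}$ for $1\le i<M$.
\end{lemma}

\textbf{Variables:} Fix integers $n\ge2$ and $m\ge2M$, and put $\lambda=1-1/n$. We call block $j$ \emph{level} $j$. A \emph{chain} consists of $n$ \emph{cells}, each a vector in $\RR^M$, followed by a scalar \emph{output}. Level $N$ is one chain. Each cell on a level $j\ge3$ owns one chain on level $j-1$.

Cells and outputs are called \emph{nodes}. We order them depth-first: a cell is followed by all its descendants, and then by the next node of its own chain. There are $Q\le3n^{N-1}$ nodes. Level $2$ has $K=n^{N-1}$ cells, numbered $u=1,\dots,K$ in this order.

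Each node is padded with extra coordinates to dimension $m$. Level $1$ is $x^1=(a,a')\in\RR^K\times\RR^{Qm-K}$, so $d=2Qm$. The coordinates of $a$ and of the unpadded nodes are called \emph{active}. Let $D$ be the diagonal matrix equal to $1$ on padded cells, and to $1/n$ on padded outputs and on level $1$.

\textbf{Keys:} Each cell has a scalar \emph{key}. On levels $j\ge3$ it is the output of the chain that the cell owns. The key of cell $u$ on level $2$ is
\begin{equation}\label{key}
w_u=a_u\clip\big(\|a_{\ge u}\|/\|a'\|-1\big),\qquad\text{with } w_u=a_u\text{ if }a'=0.
\end{equation}

\textbf{The map:} For an amplitude $s\in[0,1]$, put $\delta_j=s(64\sqrt n)^{j-2}$. Let $v\in\RR^M$ be the $i$-th cell of a chain on level $j$, with norm $r$ and key $w$. Define
\begin{align*}
\tau&=\big(\min\{r,\ r-2^{13}w,\ 4\delta_j-r\}\big)_+, & z&=U(\tau/r)v,\\
\phi&=\min\big\{(\delta_j-\|z-\delta_je_1\|)_+,\ \lambda^{2i}\delta_j\big\}, & \gamma&=\tfrac14\min\{r,\ \delta_j/16\},
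\end{align*}
with $0/0=0$. The top chain has \emph{input} $p=\delta_N$. Any other chain has input $p=\gamma/\sqrt n$, where $\gamma$ belongs to its owner. Thus $p\in[0,\delta_j]$ on level $j$. On a chain with output $o$, the residual $\Phi_s$ is
\[
\big(z_1-pe_1,\ \ z_2-\lambda\phi_1e_1,\ \dots,\ z_n-\lambda\phi_{n-1}e_1,\ \ o/n-\phi_n/\sqrt n\big).
\]
On level $1$ it is $\frac1n\big((a_u-\gamma_u)_{u\le K},\,a'\big)$, and on the padding it is $Dx$. Note that $\Phi_0(x)=Dx$.

\textbf{Intuition behind the Construction:} Take $N=2$ and rescale the cells to size $\delta$. A signal must cross $n$ cells in turn to produce an output of size $\sqrt n\delta$. While the key of a cell is zero, the cell is shifted, and it transmits only along $e_M$, which takes too long to find. To open it, one must learn a direction in the fast space from a residual of size $\delta/n$. This takes about $n^2\sigma^2/\delta^2$ samples, and cannot begin until the previous cell is open. So $k\approx n^3\sigma^2/\delta^2$ samples leave a squared error $n\delta^2\approx n^4\sigma^2/k$. Yet the system is well conditioned, because a wrong key only rotates a cell and leaves its norm unchanged.

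Call a quantity \emph{moderate} if it is at most $(n^N\ell)^C$. Let $X_s^j$ and $h_s^j$ be the solution maps and reduced maps of $\Phi_s$.

\begin{lemma}\label{lem:base}
There is a universal $C_0\ge1$ such that the following hold.
\begin{enumerate}
\item $\Phi_s$ is $C_0\ell$-Lipschitz, and satisfies Assumption \ref{as:cond} with $C_0n\ell$ in place of $\kappa$.
\item $X_s^j$ exists and is $\frac12$-Lipschitz, and $h_s^j$ is a $(1-\frac1{4n})$-contraction in $x^j$.
\item At the zero of $\Phi_1$ the top output is at least $\sqrt K/16$. Near this zero, $\Phi_1(x)-Dx$ is constant.
\end{enumerate}
\end{lemma}
To make distant queries useless, we let the amplitude fade. Put
\[
\chi(x)=\clip(2-\|x\|/R),\qquad\Phi(x)=\Phi_{\chi(x)}(x),\qquad L=2C_0\ell.
\]
\begin{lemma}\label{lem:cut}
There is a moderate $R\ge1$ such that $\Phi/L$ is $\kappa$-regular for all $\kappa\ge8nL^2$. The zero of $\Phi$ is that of $\Phi_1$, and has norm less than $R$.
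\end{lemma}

Let $G_s(x)=\Phi_s(x)-Dx$. This map is supported on the active coordinates, and depends only on them and on $\|a'\|$. Let $H_i$ be the set of coordinates $i+1,\dots,M$ of all cells. Let $H'_u$ be the set of active coordinates of all nodes after cell $u$ of level $2$. The top output belongs to every $H'_u$.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item If $x$ vanishes on $H_i$, where $0\le i<M$, then $G_s(x)$ vanishes on $H_{i+1}$.
\item If $x$ vanishes on $H_{M-1}\cup H'_u$ and $\|a_{\ge u}\|\le\|a'\|$, then $G_s(x)$ vanishes on $H'_u$ and on the coordinates $a_{>u}$.
\end{enumerate}
\end{lemma}

We now hide the coordinates. Let $O$ be block diagonal, with one independent Haar orthogonal block for each padded node and one for level $1$. It commutes with $D$. Define
\[
F_{O,k}(x)=\frac\delta L\,O\,\Phi(O^Tx/\delta),\qquad\delta=Ln\sigma\sqrt{K/k}.
\]
\begin{lemma}\label{lem:info}
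One can choose $M$ and $m$, depending only on $n$ and $N$ and with $\ell\le CN\log n$, so that the following holds for every multiple $k$ of $K$. An algorithm that always makes fewer than $k$ queries to $F_{O,k}$ has
\[
\|\hat x^N-x^{*N}\|\ge\frac{n^N\sigma}{32\sqrt k}
\]
with probability at least $0.99$, taken over $O$, the noise and its own randomness.
\end{lemma}
Each of these problems is affine near its zero, so a much smaller copy can be inserted there. The next lemma lets us do this infinitely often.

\begin{lemma}\label{lem:glue}
Suppose that $F(x)-Dx/L$ is bounded, and that every point has a neighbourhood on which $F$ agrees with a $\kappa$-regular map. Then $F$ is $\kappa$-regular. A uniform limit of $\kappa$-regular maps is also $\kappa$-regular.
\end{lemma}

\subsection{Upper Bounds}
Both upper bounds rest on a recursive solver. It controls the bias of the inner solves by randomized multilevel Monte Carlo \cite{Giles,RG}; see \cite{DMG,Asi} for multilevel methods in SA and optimization.

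\begin{lemma}\label{lem:solver}
Let $F\in\mathcal P(N,\kappa)$, $j\le N$ and $\epsilon>0$, and suppose that $\|x^i\|\le2^{N-i+1}$ for all $i>j$. Then $X^j(x^{>j})$ can be estimated with mean square error at most $\epsilon^2$, using at most $V_j/\epsilon^2+B_j$ queries in expectation. Here $V_j\le(C\kappa\log\kappa)^{2j}\sigma^2$, and $B_j$ depends only on $N,\kappa,\sigma$.
\end{lemma}

\section{Conclusion and Future Directions}\label{sec:conc}
The rate $1/k$ survives the removal of smoothness, but its constant does not. On well-conditioned problems it rises from $\kappa^2$ to $\kappa^4$ for two time-scales, and to $\kappa^{2N}$ for $N$, up to logarithms.

Three questions remain. Our two bounds differ by a factor $(N\log\kappa)^{\mathcal O(N)}$, which we have not closed. The lower bound uses dimension $\exp(\kappa^{\mathcal O(N)})$, and the answer in small dimension may be different. Finally, our slow maps are not contractive away from the fast equilibrium. It would be useful to know the exponent when $g(x,\cdot)$ is also a contraction for every $x$.

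\appendix
\section{Proofs from Section \ref{sec:outline}}\label{app:lemmas}
\subsection{Proof for Lemma \ref{lem:path}}
Let $J_i(\vartheta)$ rotate the plane $(e_i,e_{i+1})$ by $\vartheta$, so that $J_i(\pi/2)e_i=e_{i+1}$. Put $U=J_1(\vartheta_1)\cdots J_{M-1}(\vartheta_{M-1})$. Factors with index above $i$ fix $E_i$ pointwise, and the others preserve $E_{i+1}$. Hence $UE_i\subset E_{i+1}$. If all angles are $\pi/2$, then $Ue_i=e_{i+1}$.

Start with all angles zero, and use $\log_2M$ stages of equal duration. In stage $b=0,1,\dots$, raise linearly to $\pi/2$ the angles whose index is an odd multiple of $2^b$. Angles indexed by multiples of $2^{b+1}$ are still zero. So $U$ is block diagonal, with exactly one moving angle in each block, and its speed is at most $(\pi/2)\log_2M\le\ell$. \qed

\subsection{Proof for Lemma \ref{lem:base}}
(a) We first show that the keys \eqref{key} form a $6$-Lipschitz map of $x^1$. Put $\rho=\|a'\|>0$. Almost everywhere, the gradient of the clipped factor vanishes unless $\|a_{\ge u}\|\le2\rho$, and has norm at most $\sqrt5/\rho$. The sum of $a_u^2$ over these $u$ is at most $4\rho^2$. So the derivative of $(w_u)_u$ has norm at most $1+2\sqrt5<6$. The keys are continuous at $\rho=0$, which proves the claim.

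Next, for two values $(v,\tau)$ and $(\tilde v,\tilde\tau)$ of a cell, we have $\tilde r\,|\tau/r-\tilde\tau/\tilde r|\le|r-\tilde r|+|\tau-\tilde\tau|$. Hence
\begin{equation}\label{twist}
\|U(\tau/r)v-U(\tilde\tau/\tilde r)\tilde v\|\le(1+\ell)\|v-\tilde v\|+\ell|\tau-\tilde\tau|,
\end{equation}
and the same holds for $U^{-1}$. Let $W$ replace every cell $v$ by $z$, leaving all other coordinates unchanged. Distinct cells have distinct keys, so $W$ is $C\ell$-Lipschitz. It preserves cell norms and keys. Its inverse is therefore given by the same formula with $U^{-1}$, and is also $C\ell$-Lipschitz. The same statements hold for $W^{\le j}$, which depends only on $x^{\le j}$.

Writing $\zeta=W(x)$, we have
\[
\Phi_s^j(x)=\zeta^j-T^j(\zeta^j)-P^j(r^{j+1}).
\]
Here $r^{j+1}$ is the vector of cell norms on level $j+1$. The $1$-Lipschitz map $P^j$ collects the terms $pe_1$, or $\gamma_u/n$ if $j=1$, and $P^N$ is constant. On level $1$ and on the padding, $T^j=I-D$. On a chain,
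\[
T^j(z_1,\dots,z_n,o)=(0,\ \lambda\phi_1e_1,\dots,\lambda\phi_{n-1}e_1,\ \lambda o+\phi_n/\sqrt n).
\]
Each $\phi$ is $1$-Lipschitz in $z$. So $T^j$ has Lipschitz constant at most $\sqrt{\lambda^2+1/n}\le1-\frac1{4n}$, and $\Phi_s$ is $C\ell$-Lipschitz.

With the residual of a chain held fixed, changing its input by $t$ moves each $z_i$ by at most $|t|$, and $o$ by at most $\sqrt n|t|$. The total movement is at most $\sqrt{2n}|t|$. The input is $1/(4\sqrt n)$-Lipschitz in the owner's norm. Writing $\Delta$ for the difference between two points, we obtain
\begin{equation}\label{down}
\|\Delta\zeta^j\|\le4n\|\Delta\Phi_s^j\|+8^{-1/2}\|\Delta r^{j+1}\|.
\end{equation}
For $j=1$ this is immediate from the definition. Also $\|\Delta r^{j+1}\|\le\min\{\|\Delta\zeta^{j+1}\|,\|\Delta x^{j+1}\|\}$. If $\Delta x^{>j}=0$, Minkowski's inequality over levels $1,\dots,j$ gives $\|\Delta\zeta^{\le j}\|\le7n\|\Delta\Phi_s^{\le j}\|$. Applying the inverse of $W^{\le j}$ proves (a).

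(b) Given $x^{>j}$, the equations $\Phi_s^{\le j}=0$ determine $\zeta^j,\dots,\zeta^1$ in turn, and hence determine $x^{\le j}$. In a solved chain on level $l$ with input $p$, each $z_i$ lies in $[0,\delta_l]e_1$, and induction gives
\begin{equation}\label{equil}
\phi_i=\min\{\lambda^{i-1}p,\ \lambda^{2i}\delta_l\},\qquad o=\sqrt n\,\phi_n\ge\sqrt n\,p/16,
\end{equation}
since $\lambda^{2n}\ge1/16$. On level $1$ we get $a'=0$ and $w_u=\gamma_u$. So every cell on a level $l\le j+1$ has key $w\ge\gamma/16$. If $r\le4\delta_l$ this yields $2^{13}w\ge2r$. Thus $\tau=0$ whatever the value of $r$, and $\zeta=x$ on levels up to $j+1$.

It follows that $h_s^{j+1}=T^{j+1}+P^{j+1}$, which also holds for $j=0$. By \eqref{down}, the squared Lipschitz constant of $X_s^j$ is at most $\sum_{i\ge1}8^{-i}<1/4$.

(c) Let $s=1$. If a solved chain on level $l$ has $p=\delta_l$, its $i$-th cell has $r\ge\lambda^{2i-1}\delta_l>\lambda^{2i}\delta_l\ge\delta_l/16$. So the minima defining $\phi$ and $\gamma$ are strictly attained by their constant terms, and each owned chain has $p=\delta_{l-1}$. By induction this holds on all levels. Also $r-2^{13}w<0$. These strict inequalities persist near the zero, so $\Phi_1(x)-Dx$ is constant there. By \eqref{equil}, the top output is at least $\sqrt n\delta_N/16\ge\sqrt K/16$. \qed

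\subsection{Proof for Lemma \ref{lem:cut}}
By \eqref{twist}, the quantities $z,\phi,\gamma$ are $C\ell$-Lipschitz in $\delta_j$. So $\Phi_s(x)$ has a moderate Lipschitz constant in $s$, uniformly in $x$. By Lemma \ref{lem:base}(a), so do $X_s^j$ and $h_s^j$. Let $B\ge1$ be a moderate bound for all these constants, and put $R=24C_0n\ell B$.

Since $\chi$ is $1/R$-Lipschitz, the increments of $\Phi$ and of $\Phi_{\chi(x)}$ between $x$ and $\tilde x$ differ by at most $(B/R)\|x-\tilde x\|$. Thus $\Phi$ is $L$-Lipschitz, and satisfies Assumption \ref{as:cond} with constant $nL$.

For $y=x^{>j}$, the map $s\mapsto\chi(X_s^j(y),y)$ is a $\frac12$-contraction of $[0,1]$. Its fixed point $s(y)$ is $3/R$-Lipschitz in $y$. The solution map of $\Phi$ is then $X^j_{s(y)}(y)$, and its reduced map is $h^{j+1}_{s(y)}(y)$. So the constants in Lemma \ref{lem:base}(b) increase by at most $3B/R\le1/(8n)$.

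Dividing by $L$ leaves $X^j$ unchanged, and replaces $h^j$ by $(1-1/L)x^j+h^j/L$. The contraction factor becomes at most $1-1/(8nL)$, which proves regularity. The zero of $\Phi_0$ is the origin. So the zero of $\Phi_1$ has norm at most $B<R$, and $\chi=1$ near it. \qed

\subsection{Proof for Lemma \ref{lem:chain}}
On a cell, $G_s$ equals $z-v$ minus a multiple of $e_1$. So (a) follows from Lemma \ref{lem:path}.

For (b), note that a cell with key $0$ and $v\in E_{M-1}$ has $\phi=0$. Indeed, if $r\le2\delta_j$ then $z=U(1)v\perp e_1$, and otherwise $\|z\|>2\delta_j$. In both cases $\|z-\delta_je_1\|\ge\delta_j$.

Consider a node after cell $u$. Its value is zero. If it starts a chain, its predecessor is its owner. The owner lies on a level at least $3$, so it also comes after cell $u$. It is therefore zero, and $p=0$.

Otherwise, $G_s$ at the node is a multiple of the $\phi$ of the previous cell in its chain. On level $2$, that cell has number at least $u$, so its key is zero by \eqref{key}. On a higher level, its key is the predecessor of our node. This is an output after cell $u$, and is again zero. Thus $\phi=0$.

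Finally, $\gamma_{u'}=0$ for $u'>u$, because those cells are zero. \qed

\subsection{Proof for Lemma \ref{lem:info}}
Let $y_t$ be the $t$-th query divided by $\delta$. Put $q_t=O^Ty_t$ and $s_t=\chi(y_t)$; note that $s_t$ is known to the algorithm. After rescaling and subtracting $Dy_t$, the answer is
\[
Y_t=OG_{s_t}(q_t)+\nu Z_t,\qquad Z_t\sim\mathcal N(0,I),\qquad\nu^2=\frac{k}{Kn^2d}.
\]
If $\|y_t\|>2R$, the answer is pure noise, which the algorithm can simulate. So we assume $\|y_t\|\le2R$. After adding dummy queries, let $y_k$ be the projection of $(0,\dots,0,\hat x^N/\delta)$ onto this ball. The projection does not increase the error in block $N$.

\subsubsection{Change of Measure}
In a \emph{comparison experiment}, $G_{s_t}(q_t)$ is replaced by a vector $G'_t$ determined by $O$ and the history. The algorithm and the law of $O$ are unchanged. Write $\EE'$ for expectation in this experiment. By the chain rule, the relative entropy of the true law with respect to the comparison law, before answer $t$, is
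\[
\frac{Kn^2Qm}{k}\sum_{t'<t}\EE\|G_{s_{t'}}(q_{t'})-G'_{t'}\|^2.
\]
Let $\Psi\ge0$ be determined by $O$ and the history before answer $t$, and suppose that
\begin{equation}\label{mgf}
\EE'\exp\big(m\Psi/(64R^2)\big)\le e^{2QM}.
\end{equation}
The Donsker--Varadhan inequality $\EE V\le\mathrm{KL}+\log\EE'e^V$ then gives
\begin{equation}\label{transfer}
\EE\Psi\le\frac{64R^2Kn^2Q}{k}\sum_{t'<t}\EE\|G_{s_{t'}}(q_{t'})-G'_{t'}\|^2+\eta,\qquad\eta=\frac{128R^2QM}{m}.
\end{equation}

Suppose that the comparison means before time $t$ involve only active columns of $O$ outside a set $H$ of active coordinates. Condition on those columns and on the history. In each block, independently, the columns in $H$ form a uniform orthonormal frame in a subspace of dimension at least $m/2$. Since $|H|\le2QM$, Lemma \ref{lem:sphere}(a) gives
\begin{equation}\label{hidden}
\EE'\exp\big(m\|(q_t)_H\|^2/(32R^2)\big)\le2^{QM}.
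\end{equation}
Below, $\Gamma\ge4R^2$ is one sufficiently large moderate number, independent of $m$ and $k$.

\subsubsection{The Last Coordinate of Each Cell Stays Hidden}
Let $\Pi_i$ set the coordinates in $H_i$ to zero, and put $A_i(t)=\EE\|(q_t)_{H_i}\|^2$. For $1\le i<M$, use the comparison $G'_t=\Pi_iG_{s_t}(\Pi_iq_t)$. Then \eqref{hidden} holds with $H=H_i$.

By Lemma \ref{lem:chain}(a), $G_s(\Pi_{i-1}q)=\Pi_iG_s(\Pi_{i-1}q)$. Since $G_s$ is $L$-Lipschitz,
\[
\|G_s(q)-\Pi_iG_s(\Pi_iq)\|\le2L\|q_{H_{i-1}}\|.
\]
So \eqref{transfer} yields $A_i(t)\le(\Gamma/k)\sum_{t'<t}A_{i-1}(t')+\eta$. We also have $A_0(t)\le4R^2\le\Gamma$. Induction on $i$, with sums bounded by integrals, gives
\begin{equation}\label{wave}
A_i(t)\le\Gamma\,\frac{(\Gamma t/k)^i}{i!}+\eta\,e^{\Gamma t/k}.
\end{equation}

\subsubsection{The Keys Are Learned One at a Time}
Split the times $1,\dots,k$ into $K$ equal epochs. Let $\xi_u$ be the column of $O$ that corresponds to $a_u$. In epoch $u$, the \emph{visible} columns are $\xi_1,\dots,\xi_{u-1}$ and the active node columns outside $H'_u$. Let $P$ project onto the orthogonal complement of $\xi_1,\dots,\xi_{u-1}$ within level $1$. Its rank $b=Qm-u+1$ is at least $d/4$.

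We define a second comparison experiment recursively. Let $c_t$ denote the $a_u$-coordinate of $G'_t$. At a time $t$ in epoch $u$, put
\[
h_t=\nu^{-2}\sum_{t'<t,\ t'\text{ in epoch }u}c_{t'}PY_{t'}.
\]
Let $\mu_t$ be the mean of the law with density proportional to $e^{\langle h_t,\xi\rangle}$ on the unit sphere of the range of $P$. Put $\hat a_t=\langle y_t,\mu_t\rangle$ if $\|\mu_t\|\le1/2$, and $\hat a_t=0$ otherwise. Obtain $\tilde q_t$ from $q_t$ as follows:
\begin{itemize}
\item set the coordinates in $H_{M-1}\cup H'_u$ and the coordinates $a_{>u}$ to zero;
\item replace $a_u$ by $\hat a_t$;
\item replace $a'$ by a vector in the same direction (any direction if $a'=0$) with norm $\tilde\rho=(\|Py_t\|^2-\hat a_t^2)^{1/2}$.
\end{itemize}
Set $G'_t=G_{s_t}(\tilde q_t)$. This vector is a function of the visible columns and the history.

We have $|\hat a_t|\le\frac12\|Py_t\|$ and $\tilde\rho\ge\frac{\sqrt3}2\|Py_t\|$, so Lemma \ref{lem:chain}(b) applies to $\tilde q_t$. Hence the comparison mean is $c_t\xi_u$ plus a combination of visible columns, and $|c_t|\le1/(64n)$. Earlier epochs involve only columns that are now visible.

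This has two consequences in the comparison experiment. First, \eqref{hidden} holds when $H$ consists of $H'_u$ and the coordinates $a_{>u}$. Second, by Bayes' formula, the law defining $\mu_t$ is the conditional law of $\xi_u$ given the visible columns and the history.

We next bound $\mu_t$ in the comparison experiment. Over one epoch,
\[
\sum_t\frac{c_t^2}{\nu^2}\le\frac kK\cdot\frac1{(64n)^2}\cdot\frac{Kn^2d}k=\frac d{4096}\le\frac b{1024}.
\]
So $\|h_t\|\le b/1024+\|\bar Z\|$, where $\bar Z=\sum(c_{t'}/\nu)PZ_{t'}$. The coefficients are predictable. Adding one more conditionally Gaussian term with the remaining variance therefore completes $\bar Z$ to a $\mathcal N(0,(b/1024)I_b)$ vector. Jensen's inequality gives $\EE'\exp(256\|\bar Z\|^2/b)\le2^{b/2}$. Hence $\|\bar Z\|\le b/4$ except with probability at most $e^{-b}$. In that case $\|\mu_t\|\le1/2$ by Lemma \ref{lem:sphere}(b).

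Let $a,a'$ now denote the level $1$ coordinates of $q_t$. When $\|\mu_t\|\le1/2$ we apply Lemma \ref{lem:sphere}(b) again. Otherwise we use $|a_u-\hat a_t|\le2R$. Since $b\ge m/2$,
\[
\EE'\exp\big(m(a_u-\hat a_t)^2/(32R^2)\big)\le\sqrt2+e^{m/8-b}\le3.
\]
By \eqref{hidden} and Cauchy--Schwarz, \eqref{mgf} therefore holds for
\[
\Psi_t=\|(q_t)_{H'_u}\|^2+\|a_{>u}\|^2+(a_u-\hat a_t)^2.
\]
Moreover,
\[
\big|\|a'\|-\tilde\rho\big|=\frac{\big|a_u^2-\hat a_t^2+\|a_{>u}\|^2\big|}{\|a'\|+\tilde\rho}\le2\big(|a_u-\hat a_t|+\|a_{>u}\|\big).
\]
Thus $\|q_t-\tilde q_t\|^2\le C\Psi_t+\|(q_t)_{H_{M-1}}\|^2$. Since $G_s$ is $L$-Lipschitz, \eqref{transfer} gives
\[
\EE\Psi_t\le\frac\Gamma k\sum_{t'<t}\big(\EE\Psi_{t'}+A_{M-1}(t')\big)+\eta.
\]
By \eqref{wave} and the discrete Gronwall inequality,
\begin{equation}\label{final}
\EE\Psi_k\le e^\Gamma\Big(\frac{\Gamma^{M+1}}{(M-1)!}+\eta(1+\Gamma e^\Gamma)\Big).
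\end{equation}

\subsubsection{Choice of Parameters}
Recall that $\Gamma\le(2n^N\log_2M)^C$. So there is a power of two $M\ge20\Gamma$ with $\log M\le CN\log n$. The first term of \eqref{final} is then at most $\Gamma^2e^{-18\Gamma}$. Now take $m$ so large that $\EE\Psi_k\le10^{-6}$. Neither choice depends on $k$ or $\sigma$.

The top output belongs to $H'_K$. By Markov's inequality, its value in $q_k$ is below $1/32$ with probability at least $0.99$. Its value at the zero of $\Phi$ is at least $\sqrt K/16$. On this event the error in block $N$ is at least $\delta\sqrt K/32\ge n^N\sigma/(32\sqrt k)$. \qed

\subsection{Proof for Lemma \ref{lem:glue}}
Local Lipschitz bounds extend along segments, so $F$ is $1$-Lipschitz. The map $F^{\le j}(\cdot,x^{>j})$ is locally injective, and hence is a local homeomorphism by invariance of domain. It is a bounded perturbation of an invertible linear map, and hence is proper. It is therefore a covering map of Euclidean space, and so a homeomorphism. Its inverse is locally, and thus globally, $\kappa$-Lipschitz. This proves Assumption \ref{as:cond}, and shows that $X^j$ exists and is continuous.

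By continuity and uniqueness, $X^j$ and $h^{j+1}$ agree near each point with those of a regular map. Their Lipschitz bounds again extend along segments.

For regular $F$ and $\tilde F$, Assumption \ref{as:cond} gives $\sup\|X^j-\tilde X^j\|\le\kappa\sup\|F-\tilde F\|$. So solution maps and reduced maps converge along a uniformly convergent sequence, and all the inequalities pass to the limit. \qed

\subsection{Proof for Lemma \ref{lem:solver}}
We use induction on $j$, with $V_0=B_0=0$. Here $\mathcal O(1)$ denotes quantities depending only on $N,\kappa,\sigma$. Write $h(y)=h^j(y,x^{>j})$, with fixed point $y^*$, and put $R_j=2^{N-j+1}$. Since $X^j$ is $1$-Lipschitz and $\|x^*\|\le1$, we have $\|y^*\|\le2+\sum_{i>j}R_i=R_j$.

For $\|y\|\le R_j$ and $\varepsilon>0$, estimate $X^{j-1}(y,x^{>j})$ with mean square error $\varepsilon^2/2$. Then average $\lceil2\sigma^2/\varepsilon^2\rceil$ observations of $f^j$ at the resulting point. Since $f^j$ is $1$-Lipschitz in $x^{<j}$, the result $\psi(\varepsilon)$ satisfies $\EE\|\psi(\varepsilon)-h(y)\|^2\le\varepsilon^2$. Its expected cost is at most $V/\varepsilon^2+\mathcal O(1)$, where $V=2(V_{j-1}+\sigma^2)$.

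Let $J=\lceil\log_2\kappa\rceil$ and $\varepsilon_l^2=2^{-l}\varepsilon_0^2$, and let $\omega_l$ be Bernoulli with mean $2^{-l}$. Define
\[
\hat h(y)=\psi(\varepsilon_0)+\sum_{l=1}^J2^l\omega_l\big(\psi(\varepsilon_l)-\psi(\varepsilon_{l-1})\big).
\]
All coins and calls are independent, and a term is computed only if $\omega_l=1$. The means telescope, so the squared bias is at most $\varepsilon_0^2/\kappa$. The variance is at most $\varepsilon_0^2+\sum_l2^l(\varepsilon_l+\varepsilon_{l-1})^2\le7J\varepsilon_0^2$. The expected cost is at most $3JV/\varepsilon_0^2+\mathcal O(1)$.

Let $y_{t+1}$ be the projection of $\hat h(y_t)$ onto the ball of radius $R_j$. By convexity of the square,
\[
\EE\|y_{t+1}-y^*\|^2\le(1-1/\kappa)\,\EE\|y_t-y^*\|^2+8J\varepsilon_0^2.
\]
Take $\varepsilon_0^2=\rho^2/(16J\kappa)$. Then $\lceil3\kappa\rceil$ steps reduce a mean square error of at most $4\rho^2$ to at most $\rho^2$. They cost at most $CJ^2\kappa^2V/\rho^2+\mathcal O(1)$.

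Start at $y=0$, and run such stages with $\rho=2^i\epsilon/3$ for $i=I-1,\dots,0$. Here $I\ge0$ is the least integer with $2^I\epsilon/3\ge R_j$. Finally estimate $X^{j-1}(y,x^{>j})$ with root mean square error $\epsilon/3$. The total root mean square error is at most $(\sqrt2+1)\epsilon/3\le\epsilon$.

The leading costs form a geometric series. The other costs total $\mathcal O(1)(I+1)\le\sigma^2/\epsilon^2+\mathcal O(1)$. Hence $V_j\le CJ^2\kappa^2(V_{j-1}+\sigma^2)$. \qed

\section{Proofs for Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:smooth}}\label{app:thms}
\subsection{Proof for Theorem \ref{thm:lower}}
Take $n=\lfloor c\kappa/(N\log\kappa)^2\rfloor\ge2$, and take $M,m$ from Lemma \ref{lem:info}. For small enough $c$ we have $8nL^2\le\kappa$. By Lemma \ref{lem:cut}, $F_{O,k}\in\mathcal P(N,\kappa)$ for all large $k$.

(a) Choose a multiple $k'$ of $K$ in $(2k,3k]$, and consider $F_{O,k'}$. Stop the algorithm if it asks for more than $2k$ queries. By Markov's inequality, this happens with probability at most $1/2$. By Lemma \ref{lem:info}, the original algorithm has error at least $n^N\sigma/(32\sqrt{3k})$ with probability at least $0.49$. So some value of $O$ gives mean square error at least $cn^{2N}\sigma^2/k$.

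(b) Let $k_1<k_2<\cdots$ be rapidly increasing multiples of $K$, and let $O_1,O_2,\dots$ be independent copies of $O$. Let $F_i=F_{O_i,3k_i}$ have scale $\delta^{(i)}$ and zero $b_i$, so that $\|b_i\|\le R\delta^{(i)}$.

The perturbation $\mathcal G_i(x)=F_i(x)-Dx/L$ is bounded by $B\delta^{(i)}$, with $B$ from the proof of Lemma \ref{lem:cut}. It vanishes for $\|x\|\ge2R\delta^{(i)}$. By Lemma \ref{lem:base}(c), it equals $-Db_i/L$ within distance $\varrho\delta^{(i)}$ of $b_i$, for a fixed $\varrho\in(0,1]$. Require $2R\delta^{(1)}\le1$ and $4R\delta^{(i+1)}\le\varrho\delta^{(i)}$, and define
\[
x_{(i)}=b_1+\dots+b_i,\qquad F^{(i)}(x)=Dx/L+\sum_{l\le i}\mathcal G_l(x-x_{(l-1)}).
\]
By induction, $F^{(i)}(x)=D(x-x_{(i)})/L$ on the ball of radius $\varrho\delta^{(i)}$ around $x_{(i)}$. On this ball $F^{(i+1)}=F_{i+1}(\cdot-x_{(i)})$. Outside the concentric ball of half the radius, $F^{(i+1)}=F^{(i)}$. By Lemma \ref{lem:glue}, all $F^{(i)}$ and their uniform limit $F$ are $\kappa$-regular. The zero of $F$ is $x^*=\lim x_{(i)}$, and $\|x^*\|\le1$.

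Put $\epsilon_i=n^N\sigma/(32\sqrt{3k_i})$, and stop the algorithm with budget $k_i$ after $2k_i$ queries. Given $O_1,\dots,O_{i-1}$, queries to $F^{(i)}$ can be simulated by queries to $F_i$. So on $F^{(i)}$, the error in block $N$ is at least $\epsilon_i$ with probability at least $0.99$.

We have $\sup\|F-F^{(i)}\|\le2B\delta^{(i+1)}$ and $\|x^*-x_{(i)}\|\le2R\delta^{(i+1)}$. Choose $k_{i+1}$ so large that the second bound is at most $\epsilon_i/2$. By Pinsker's inequality, we can also ensure that the laws of $2k_i$ answers under $F$ and $F^{(i)}$ are within total variation $0.09$. These choices do not depend on the rotations.

After accounting for the stopping, the error on $F$ is at least $\epsilon_i/2$ with probability at least $0.4$, averaged over the rotations. By the reverse Fatou lemma, there is a fixed sequence of rotations for which the $\limsup$ of these probabilities is at least $0.4$. For that problem, $\limsup_ik_i\,\EE\|\hat x_{k_i}^N-x^{*N}\|^2\ge cn^{2N}\sigma^2$. \qed

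\subsection{Proof for Theorem \ref{thm:upper}}
For $k\ge2B_N$, apply Lemma \ref{lem:solver} with $j=N$ and $\epsilon^2=2V_N/k$. \qed

\subsection{Proof for Theorem \ref{thm:smooth}}
We use the classical one-step Newton correction. All estimates below are uniform over $\mathcal P_S$.

Run Lemma \ref{lem:solver} three times independently with $\epsilon^2=k^{-7/8}$, and project the results onto the unit ball. Let $\bar x$ be a member of the closest pair. If two results are within $t$ of $x^*$, then $\|\bar x-x^*\|\le3t$. So $\Pr(\|\bar x-x^*\|>3t)\le3\epsilon^4/t^4$. Integrating gives
\[
\EE\|\bar x-x^*\|^2=\mathcal O(k^{-7/8}),\qquad\EE\|\bar x-x^*\|^4=\mathcal O(k^{-7/4}\log k).
\]

Estimate $A=\nabla F(\bar x)$ by finite differences with step $k^{-1/8}$, using $\lceil\sqrt k\rceil$ queries at each of $d+1$ points. Raise all singular values below $1/\kappa$ to $1/\kappa$. By Assumption \ref{as:cond} and Weyl's inequality, this at most doubles the error. The result satisfies $\|\hat A^{-1}\|\le\kappa$ and $\EE[\|\hat A-A\|^2\mid\bar x]=\mathcal O(k^{-1/4})$.

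These steps cost $o(k)$ queries in expectation. Spend a deterministic number $k-o(k)$ of further queries at $\bar x$, obtaining an average $F(\bar x)+\bar Z$. Return $\hat x_k=\bar x-\hat A^{-1}(F(\bar x)+\bar Z)$. Then
\[
\|\hat x_k-x^*\|\le\kappa\Big(\|\hat A-A\|\,\|\bar x-x^*\|+\tfrac S2\|\bar x-x^*\|^2+\|\bar Z\|\Big).
\]
The first two terms are $o(k^{-1/2})$ in $L^2$, and $\EE\|\bar Z\|^2=(1+o(1))\sigma^2/k$. \qed

\section{Auxiliary Lemma}
\begin{lemma}\label{lem:sphere}
Let $y\in\RR^b$ with $\|y\|\le1$ and $b\ge2$.
\begin{enumerate}
\item If $\Pi$ projects onto a uniformly random $i$-dimensional subspace, then $\EE e^{b\|\Pi y\|^2/4}\le2^{i/2}$.
\item Let $\xi$ have density proportional to $e^{\langle h,\xi\rangle}$ on the unit sphere, with mean $\mu$. Then $\|\mu\|\le\|h\|/b$ and $\EE e^{b\langle y,\xi-\mu\rangle^2/4}\le\sqrt2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to take $\|y\|=1$. Multiplying $\|\Pi y\|^2$ by an independent chi-square variable with $b$ degrees of freedom gives a chi-square variable with $i$ degrees of freedom. Now apply Jensen's inequality to the first of these variables.

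(b) Let $\mathcal Z(h)$ be the average of $e^{\langle h,\xi\rangle}$ over the uniform sphere. The product formula for Bessel functions \cite[\S15.41]{Watson} gives $\mathcal Z(h)=\prod_l(1+\|h\|^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order $b/2-1$. Comparing quadratic terms gives $\sum_lj_l^{-2}=1/(2b)$.

Differentiating term by term, we obtain $\|\mu\|=\|\nabla\log\mathcal Z(h)\|\le\|h\|/b$ and $\nabla^2\log\mathcal Z\preceq I/b$. Therefore $\EE e^{t\langle y,\xi-\mu\rangle}\le e^{t^2/(2b)}$ for all real $t$. Averaging over $t\sim\mathcal N(0,b/2)$ completes the proof.
\end{proof}

\end{document}
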